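\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\dxm}{\Delta x_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

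\title[Error estimates for numerical Fredholm determinants]
{A short proof of two error estimates for numerical Fredholm determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the two main theorems of Gallo, Zweck and Latushkin on
the regular and 2-modified Fredholm determinants of trace class and
Hilbert--Schmidt operators with matrix-valued kernels. The first bounds the error
in truncating the real line to a finite interval, for kernels that decay
exponentially in both variables. The second shows that the composite Simpson rule
on a nonuniform grid approximates the determinant to order $r$, for kernels of
class $C^{r-1,1}$ on a compact square with $1\le r\le4$. We deduce both, with
smaller constants, from one elementary inequality for the determinants of two
compressions of a Hilbert--Schmidt operator. The argument needs neither a series
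expansion of the determinant nor quadrature in several variables.
\end{abstract}

\maketitle

\section{Introduction}

Fredholm~\cite{Fredholm} defined the determinant of an integral operator by a
series whose $n$-th term is an $n$-fold integral. Hilbert~\cite{Hilbert} recovered
it as a limit of determinants of matrices that sample the kernel on a grid.
Bornemann~\cite{Bornemann} developed this approximation into a general numerical
method. To bound its error, he compared Fredholm's series term by term with von
Koch's expansion of a matrix determinant. Gallo, Zweck and Latushkin~\cite{GZL}
carried this analysis over to matrix-valued kernels on the real line, to 2-modified
determinants, and to the composite Simpson rule. They derive four expansions, one
for each type of determinant in the continuous and discrete settings. They then
estimate the terms using Hadamard's inequality and an error bound for product
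quadrature in every dimension. In~\cite{GZL2} they apply the resulting estimates to
the stability of Ginzburg--Landau pulses.

Other authors work with the approximating operators directly. Quadrature
approximations $\cK_Q$ of an integral operator $\cK$ do not in general converge in
norm. The theory of Brakhage~\cite{Brakhage} and Anselone~\cite{Anselone} rests on
the observation that $(\cK_Q-\cK)\cK$ and $(\cK_Q-\cK)\cK_Q$ are nevertheless small.
Karambal~\cite{Karambal} uses the resulting convergence of eigenvalues to study
modified determinants. Zhao and Barnett~\cite{ZB} use it to bound the error at the
zeros of the determinant of a boundary integral operator. The bounds in these two
papers involve unspecified constants and require a sufficiently fine grid.

Here we apply the observation of Brakhage and Anselone to the determinant itself. If
$\cT$ is Hilbert--Schmidt and $\cP_0,\cP_1$ are orthogonal projections, we show that
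\begin{equation}\label{eq:intro}
\begin{split}
&|{\det}_2(\cI+\cP_1\cT\cP_1)-{\det}_2(\cI+\cP_0\cT\cP_0)|\\
&\qquad\qquad\le e^{(1+\|\cT\|_2^2)/2}\,\|\cT(\cP_1-\cP_0)\cT\|_1 .
\end{split}
\end{equation}
This is a variant of the usual Lipschitz bound for
${\det}_2$~\cite[Theorem~9.2]{Simon}. It follows from Jacobi's formula for the
derivative of a determinant and a matrix inequality of Carleman~\cite{Carleman},
whose short proof we include.

Both main theorems of~\cite{GZL} follow by choosing the projections. For
truncation, they are the cutoff to $[-L,L]$ and the identity. If the entries of the
kernel are bounded by $Ce^{-a(|x|+|y|)}$, we obtain \cite[Theorem~5.1]{GZL} with
$e^{-2aL}$ in place of $e^{-aL}$. For quadrature, we add the quadrature weights to
Lebesgue measure as point masses. The integral operator and its matrix approximation
then become complementary compressions of one operator $\cT$, and
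$\cT(\cP_1-\cP_0)\cT$ is exactly the quadrature error of a function of one
variable. For kernels of class $C^{r-1,1}$ with $1\le r\le4$, Taylor's theorem then
gives \cite[Theorem~6.3]{GZL}.

Section~\ref{sec:background} collects the facts about traces and determinants that
we need. In section~\ref{sec:compress} we prove \eqref{eq:intro}. The truncation
estimate is proved in section~\ref{sec:trunc} and the quadrature estimate in
section~\ref{sec:quad}. As in~\cite{GZL}, operators are set in calligraphic type,
kernels in sans serif, and matrices in bold.

\section{Traces and Determinants of Schatten Class Operators}\label{sec:background}

Let $\sH$ be a complex separable Hilbert space. We write $\cB_1(\sH)$ and
$\cB_2(\sH)$ for the trace class and Hilbert--Schmidt ideals, $\|\cdot\|_1$ and
$\|\cdot\|_2$ for their norms, and $\|\cdot\|$ for the operator norm. We use their
basic properties~\cite[Chapters~1--3]{Simon}. In particular, finite rank operators
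are dense in both ideals,
\[
|\Tr\cS|\le\|\cS\|_1,\qquad \|\cS\cT\|_1\le\|\cS\|_2\|\cT\|_2,
\]
and the Hilbert--Schmidt norm of an integral operator is the $L^2$ norm of its
kernel, with the Frobenius norm on matrices. The only facts that we need about the
regular determinant ${\det}_1$ and the 2-modified determinant ${\det}_2$ are the
following.

\begin{prop}[{\cite[Theorem~9.2]{Simon}}]\label{prop:det}
The function $\cT\mapsto{\det}_2(\cI+\cT)$ is continuous on $\cB_2(\sH)$. It equals
$\prod_j(1+\lambda_j)e^{-\lambda_j}$, where the $\lambda_j$ are the nonzero
eigenvalues of $\cT$, repeated according to algebraic multiplicity. For
$\cT\in\cB_1(\sH)$,
\begin{equation}\label{eq:det12}
{\det}_1(\cI+\cT)=e^{\Tr\cT}\,{\det}_2(\cI+\cT).
\end{equation}
\end{prop}

To control the trace in \eqref{eq:det12} we use a standard averaging argument;
compare \cite[Theorem~3.9]{Simon} and Brislawn~\cite{Brislawn}.

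\begin{lem}\label{lem:trace}
Let $X=[a,b]$ or $X=\mathbb R$, and let $\cK\in\cB_1(L^2(X,\mathbb C^k))$ have kernel
$\sK$.
\begin{enumerate}
\item If $|\sK_{ij}(x,y)|\le g(x)g(y)$ almost everywhere for all $i,j$, where
$0\le g\in L^2(X)$, then $|\Tr\cK|\le k\|g\|_{L^2}^2$.
\item If $X=[a,b]$ and $\sK$ is continuous, then $\Tr\cK=\int_a^b\Tr\sK(x,x)\,dx$.
\end{enumerate}
\end{lem}

\begin{proof}
Partition $X$ into intervals $J$ of equal length $\delta$. Let $\cE_\delta$ be the
orthogonal projection onto the functions that are constant on each $J$. As
$\delta\to0$, we have $\cE_\delta\to\cI$ strongly, and so
$\Tr(\cE_\delta\cK\cE_\delta)\to\Tr\cK$. Indeed, this is clear for operators of rank
one, and it extends to $\cB_1$ by linearity and density. Thus
\[
\Tr\cK=\lim_{\delta\to0}\sum_J\frac1\delta\int_J\int_J\Tr\sK(x,y)\,dx\,dy .
\]
Now (1) follows from $(\int_Jg)^2\le\delta\int_Jg^2$, and (2) from uniform
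continuity.
\end{proof}

\section{Determinants of Two Compressions}\label{sec:compress}

We begin with Carleman's classical inequalities for a matrix $\bA$, for which
${\det}_2(\bI+\bA)=e^{-\Tr\bA}\det(\bI+\bA)$.

\begin{lem}\label{lem:carleman}
Let $\bA$ be an $N\times N$ matrix. Then
$|{\det}_2(\bI+\bA)|\le e^{\|\bA\|_2^2/2}$. If $\bI+\bA$ is invertible, then also
\[
|{\det}_2(\bI+\bA)|\,\|(\bI+\bA)^{-1}\|\le e^{(1+\|\bA\|_2^2)/2}.
\]
\end{lem}

\begin{proof}
The singular values $\sigma_1\ge\dots\ge\sigma_N$ of $\bI+\bA$ satisfy
\[
\prod_j\sigma_j=|\det(\bI+\bA)|,\qquad
\sum_j(\sigma_j^2-1)=2\operatorname{Re}\Tr\bA+\|\bA\|_2^2 .
\]
Multiplying the inequalities $\sigma_j\le e^{(\sigma_j^2-1)/2}$ gives the first bound.
Since $\|(\bI+\bA)^{-1}\|=1/\sigma_N$, the second bound follows if the inequality for
$j=N$ is replaced by $1\le e^{1/2}e^{(\sigma_N^2-1)/2}$.
\end{proof}

\begin{thm}\label{thm:compress}
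Let $\cT\in\cB_2(\sH)$, let $\cP_0,\cP_1$ be orthogonal projections on $\sH$, and set
$D_j={\det}_2(\cI+\cP_j\cT\cP_j)$. Then $|D_j|\le e^{\|\cT\|_2^2/2}$ and
\[
|D_1-D_0|\le e^{(1+\|\cT\|_2^2)/2}\,\|\cT(\cP_1-\cP_0)\cT\|_1 .
\]
\end{thm}

\begin{proof}
All of these quantities are continuous in $\cT\in\cB_2(\sH)$, so we may assume that
$\cT\ne0$ has finite rank. For $0\le t\le1$, let $\cW_t=(1-t)\cP_0+t\cP_1$, so that
$\|\cW_t\|\le1$. Let $\bA_t$ be the matrix of the restriction of $\cT\cW_t$ to
$\Ran\cT$ in a fixed orthonormal basis, and let $\bA'=\bA_1-\bA_0$ be its derivative
in $t$. The product $\bA'\bA_t$ represents the restriction of
$\cT(\cP_1-\cP_0)\cT\cW_t$. Hence
\begin{equation}\label{eq:At}
\|\bA_t\|_2\le\|\cT\|_2,\qquad \|\bA'\bA_t\|_1\le\|\cT(\cP_1-\cP_0)\cT\|_1 .
\end{equation}

Put $D(t)={\det}_2(\bI+\bA_t)$. For $j=0,1$, the nonzero eigenvalues of $\bA_j$,
$\cT\cP_j$ and $\cP_j\cT\cP_j$ agree, with multiplicities. So $D(j)=D_j$, and the
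bound on $|D_j|$ follows from Lemma~\ref{lem:carleman}.

Since $\det(\bI+\bA_t)$ is a polynomial in $t$, either $D$ vanishes identically, and
we are done, or $\bI+\bA_t$ is invertible for all but finitely many $t$. Where it is
invertible, Jacobi's formula and the cyclicity of the trace give
\[
\frac{D'(t)}{D(t)}=\Tr\bigl[\bigl((\bI+\bA_t)^{-1}-\bI\bigr)\bA'\bigr]
=-\Tr\bigl[(\bI+\bA_t)^{-1}\bA'\bA_t\bigr].
\]
By Lemma~\ref{lem:carleman},
$|D'(t)|\le e^{(1+\|\bA_t\|_2^2)/2}\|\bA'\bA_t\|_1$. Now use \eqref{eq:At} and
integrate over $[0,1]$.
\end{proof}

Next we allow for the factor $e^{\Tr\cT}$ in \eqref{eq:det12}. For $u\ge0$, let
\begin{equation}\label{eq:ThetaPhi}
\Theta(u)=(u+u^2)e^{u^2},\qquad
\Phi(u)=\sum_{n=1}^\infty\frac{n^{(n+2)/2}}{n!}\,u^n .
\end{equation}
The estimates in~\cite{GZL} are stated in terms of Bornemann's function $\Phi$.

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:compress}, suppose that $s,\varepsilon\ge0$ and
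$\tau_0,\tau_1\in\mathbb C$ satisfy
\begin{align}
\|\cT\|_2&\le2s, & \|\cT(\cP_1-\cP_0)\cT\|_1&\le2\varepsilon s^2,\label{eq:H1}\\
|\tau_0|,|\tau_1|&\le s, & |\tau_1-\tau_0|&\le\varepsilon s.\label{eq:H2}
\end{align}
Then
$|e^{\tau_1}D_1-e^{\tau_0}D_0|\le\varepsilon\,\Theta(2s)\le\varepsilon\,\Phi(2s)$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:compress}, the left side is at most
\[
|e^{\tau_1}-e^{\tau_0}|\,|D_0|+|e^{\tau_1}|\,|D_1-D_0|
\le\varepsilon\,(s+2e^{1/2}s^2)\,e^{s+2s^2}.
\]
Since $s\le\frac18+2s^2$ and $e^{5/8}<2$, this is at most
$\varepsilon(2s+4s^2)e^{4s^2}=\varepsilon\Theta(2s)$. For $n=2j+1$ or $n=2j+2$, the
coefficients of $u^n$ in $\Theta$ and $\Phi$ are $1/j!$ and $n^{n/2}/(n-1)!$. As
$(n-1)!/j!\le n^{n-1-j}\le n^{n/2}$, we have $\Theta\le\Phi$.
\end{proof}

\section{Error Due to Domain Truncation}\label{sec:trunc}

For an integral operator $\cK$ on $L^2(\mathbb R,\mathbb C^k)$, let $\cK|_{[-L,L]}$
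denote the operator on $L^2([-L,L],\mathbb C^k)$ with the same kernel. In this section
the kernel need not be continuous.

\begin{thm}\label{thm:trunc}
Let $p\in\{1,2\}$ and $C,a>0$. Let $\cK\in\cB_p(L^2(\mathbb R,\mathbb C^k))$ have a
kernel whose entries satisfy $|\sK_{ij}(x,y)|\le Ce^{-a(|x|+|y|)}$ almost everywhere.
Then, for all $L>0$ and $z\in\mathbb C$,
\[
\bigl|{\det}_p(\cI+z\cK)-{\det}_p(\cI+z\cK|_{[-L,L]})\bigr|
\le e^{-2aL}\,\Theta\Bigl(\frac{2Ck|z|}{a}\Bigr).
\]
\end{thm}

\begin{rem}
Since $\Theta\le\Phi$, this implies the bound $e^{-aL}\Phi(2Ck|z|/a)$ of
\cite[Theorem~5.1]{GZL}, where the $z$ in the argument of $\Phi$ is to be read as
$|z|$. The exponent $2a$ is optimal: for $p=k=1$ and
$\sK(x,y)=Ce^{-a(|x|+|y|)}$, the error equals $C|z|e^{-2aL}/a$. The series method also
yields this exponent if the weights are factored out of both the rows and the columns
of each determinant.
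\end{rem}

\begin{proof}
Let $\cT=z\cK$ and $\cP_1=\cI$. Let $\cP_0$ be multiplication by $\chi_{[-L,L]}$, and
put $\cR=\cP_1-\cP_0$. Set $s=Ck|z|/a$ and $\varepsilon=e^{-2aL}$. The entries of the
kernel of $\cT$ are bounded by $g(x)g(y)$, where $g(x)=(C|z|)^{1/2}e^{-a|x|}$, and
\[
k\int_{\mathbb R}g^2\,dx=s,\qquad k\int_{|x|>L}g^2\,dx=\varepsilon s .
\]
Therefore $\|\cT\|_2\le s$ and
\[
\|\cT\cR\cT\|_1\le\|\cT\cR\|_2\|\cR\cT\|_2\le(\varepsilon^{1/2}s)^2,
\]
which gives \eqref{eq:H1}.

If $p=2$, take $\tau_0=\tau_1=0$. If $p=1$, take $\tau_j=\Tr(\cP_j\cT\cP_j)$. Then
$\tau_1-\tau_0=\Tr(\cR\cT\cR)$, so \eqref{eq:H2} follows from
Lemma~\ref{lem:trace}(1), applied with $g$ and with $g\chi_{\{|x|>L\}}$. In both cases
$e^{\tau_j}D_j={\det}_p(\cI+\cP_j\cT\cP_j)$, and Corollary~\ref{cor:main} gives the
result.
\end{proof}

\section{Error Due to Quadrature}\label{sec:quad}

Partition $[a,b]$ into $M$ intervals of arbitrary lengths $\Delta x_j$, the largest of
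which is $\dxm$. On the $j$-th interval, Simpson's rule gives weight $\Delta x_j/6$ to
each endpoint and weight $2\Delta x_j/3$ to the midpoint. Summing over $j$ gives the
composite rule
\[
Q(f)=\sum_{m=1}^{2M+1}w_mf(x_m),
\]
whose nodes $x_m$ are distinct and whose weights $w_m$ are positive with sum $b-a$. We
need the usual error bound for this rule, for functions with values in a Banach space.
Let
\[
\gamma_r=\frac1{r!}\Bigl(\frac13+\frac1{r+1}\Bigr).
\]

\begin{lem}\label{lem:simpson}
Let $Y$ be a Banach space and $r\in\{1,2,3,4\}$. If $F\in C^{r-1}([a,b],Y)$ and
$F^{(r-1)}$ is Lipschitz with constant $\Lambda$, then
\[
\Bigl\|Q(F)-\int_a^bF(y)\,dy\Bigr\|_Y\le2^{-r}\gamma_r\,\Lambda\,(b-a)(\dxm)^r .
\]
\end{lem}

\begin{proof}
Consider one interval, with length $h$ and midpoint $c$. Simpson's rule is exact for
the Taylor polynomial of $F$ at $c$ of degree $r-1\le3$. The remainder has norm at most
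$\Lambda|y-c|^r/r!$. Applied to $|y-c|^r$, the rule gives $(h/2)^rh/3$ and the integral
gives $(h/2)^rh/(r+1)$. Add these two contributions and sum over the intervals.
\end{proof}

Given a continuous $k\times k$ kernel $\sK$, form the block matrix
$\bK_Q=[w_n\sK(x_m,x_n)]_{m,n=1}^{2M+1}$. The numerical Fredholm determinants are
\[
d_{1,Q}(z)=\det(\bI+z\bK_Q),\qquad d_{2,Q}(z)=e^{-z\Tr\bK_Q}\det(\bI+z\bK_Q).
\]
A function is of class $C^{r-1,1}$ if its partial derivatives of order at most $r-1$
exist and are Lipschitz. If the entries of $\sK$ are of this class, we set
\[
\|\sK\|_{(r)}=\max_{1\le i,j\le k}\ \max_{\alpha+\beta\le r}
\|\partial_x^\alpha\partial_y^\beta\sK_{ij}\|_{L^\infty([a,b]^2)} .
\]
Using the operator or Frobenius norm of a matrix in place of its largest entry would
only increase this quantity.

\begin{thm}\label{thm:quad}
Let $p\in\{1,2\}$ and $r\in\{1,2,3,4\}$. Let $\cK\in\cB_p(L^2([a,b],\mathbb C^k))$ have
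a kernel $\sK$ with entries in $C^{r-1,1}([a,b]^2)$. Then, for every composite Simpson
rule $Q$ and every $z\in\mathbb C$,
\[
|d_{p,Q}(z)-{\det}_p(\cI+z\cK)|
\le\gamma_r\,\Theta\bigl(2k(b-a)\|\sK\|_{(r)}|z|\bigr)\,(\dxm)^r .
\]
\end{thm}

\begin{rem}
The bound in \cite[Theorem~6.3]{GZL} has $\Phi$ in place of $\Theta$ and the constant
$2(\pi e/8)^r/\sqrt{2\pi r}$ in place of $\gamma_r$. For $r=1,2,3,4$, that constant
exceeds $0.85$, $0.64$, $0.56$, $0.51$, respectively, whereas
$\gamma_r=\frac56,\frac13,\frac7{72},\frac1{45}$. So Theorem~\ref{thm:quad} implies
that result.
\end{rem}

\begin{proof}
Absorbing $z$ into $\sK$, we may take $z=1$. Set
\[
\ell=b-a,\qquad\kappa=k\|\sK\|_{(r)},\qquad s=\kappa\ell,\qquad
\varepsilon=\gamma_r(\dxm)^r .
\]
In the Frobenius norm, each partial derivative of $\sK$ of order at most $r-1$ is
bounded by $\kappa$ and is $\kappa$-Lipschitz in each variable. (The Lipschitz bound
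holds on almost every line parallel to an axis, and hence on every such line by
continuity.) The same is true of the scalar function $\Tr\sK(x,y)$.

We first realize $\cK$ and $\bK_Q$ as compressions of one operator. Let
\[
\rho=dx+\sum_mw_m\delta_{x_m},\qquad \sH=L^2([a,b],\rho;\mathbb C^k),
\]
and define $\cT$ on $\sH$ by
\[
(\cT\phi)(x)=\int\sK(x,y)\phi(y)\,d\rho(y),\qquad x\in[a,b].
\]
Since $\rho$ has mass $2\ell$, we have $\|\cT\|_2\le2s$. Let $\cP_1$ be multiplication by
the characteristic function of the set of nodes, and let $\cP_0=\cI-\cP_1$. Off the nodes
$\rho$ is Lebesgue measure, so the compression of $\cT$ to $\Ran\cP_0$ is $\cK$. The
compression to $\Ran\cP_1$ acts on the vector of nodal values by the matrix $\bK_Q$.

Next we estimate $\cT(\cP_1-\cP_0)\cT$. For $y\in[a,b]$, define
$\cU(y):\mathbb C^k\to\sH$ and $\cV(y):\sH\to\mathbb C^k$ by
\[
\cU(y)v=\sK(\cdot,y)v,\qquad\cV(y)\phi=(\cT\phi)(y),
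\]
and let $\cF(y)=\cU(y)\cV(y)$. Because $\cF(y)\phi=\sK(\cdot,y)(\cT\phi)(y)$,
\begin{equation}\label{eq:key}
\cT\cP_1\cT=Q(\cF),\qquad\cT\cP_0\cT=\int_a^b\cF(y)\,dy .
\end{equation}
The operators $\cU(y)$ and $\cV(y)$ have kernels $\sK(\cdot,y)$ and $\sK(y,\cdot)$. Thus,
in the Hilbert--Schmidt norm, $\cU$ and $\cV$ are $C^{r-1}$ functions of $y$, and their
derivatives of order at most $r-1$ are bounded by $\kappa\sqrt{2\ell}$ and are Lipschitz
with that constant. It follows that $\cF\in C^{r-1}([a,b],\cB_1(\sH))$. By the product
rule, $\cF^{(r-1)}$ is a sum of $2^{r-1}$ products of such derivatives, so it is Lipschitz
in the trace norm with constant $2^r\cdot2\ell\kappa^2$. By \eqref{eq:key} and
Lemma~\ref{lem:simpson},
\[
\|\cT(\cP_1-\cP_0)\cT\|_1\le2\gamma_r\kappa^2\ell^2(\dxm)^r=2\varepsilon s^2 .
\]
Hence \eqref{eq:H1} holds.

If $p=2$, take $\tau_0=\tau_1=0$. If $p=1$, let $f(y)=\Tr\sK(y,y)$ and take
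\[
\tau_0=\Tr\cK=\int_a^bf(y)\,dy,\qquad\tau_1=\Tr\bK_Q=Q(f),
\]
where we have used Lemma~\ref{lem:trace}(2). Here $|f|\le\kappa$, and by the chain rule
$f^{(r-1)}$ is Lipschitz with constant $2^r\kappa$. Together with
Lemma~\ref{lem:simpson}, this gives \eqref{eq:H2}. In both cases
$e^{\tau_0}D_0={\det}_p(\cI+\cK)$ and $e^{\tau_1}D_1=d_{p,Q}(1)$, so
Corollary~\ref{cor:main} completes the proof.
\end{proof}

\end{document}
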